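# Sufficient Conditions for Exact Joint Optimality of Kalman-Like Remote Estimation over Hidden Markov Fading Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor observes an autoregressive process and pays a price for each attempt to send it to a remote estimator. The channel is a finite-state Markov chain with positive transition probabilities, seen only through ACK/NACK feedback. Dutta, Singh and Bhatnagar state that a Kalman-like estimator is jointly optimal for scalar sources with unimodal noise over positively correlated Gilbert–Elliott (GE) channels. Their argument overlooks a dependence between the error and the channel belief. By a different method, we prove exact joint optimality for the discounted cost, for noise with an even bounded density and finite variance, in four cases:

- (a) sufficiently low prices, for every such channel and every vector source that admits finite cost, without unimodality;
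- (b) sufficiently high prices, for stable scalar sources with unimodal noise over GE channels of either correlation sign;
- (c) all prices and all such channels, for scalar sources with unimodal noise and a sufficiently small autoregressive coefficient;
- (d) all prices and all such channels, for isotropic Gaussian sources whose coefficient and (large) dimension satisfy explicit channel-dependent bounds.

In each case the optimal estimator is unique and an optimal scheduler is a threshold rule in the error. In cases (c) and (d), joint optimality also holds for the average cost. Intermediate prices for general sources are not covered.

## I. Introduction

In a wireless networked control system, a sensor with limited energy must decide when to report. The sensor and the estimator share one objective but hold different information. The absence of a packet can itself say something about the source, so the two must be designed together.

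We study this problem when the sensor learns about the channel only from the outcomes of its own attempts. The estimator cannot tell silence from a lost packet. The question is whether it may ignore both and simply propagate the last value received. This rule is called *Kalman-like*.

The closest work is that of Dutta, Singh and Bhatnagar [1]. Their Theorem 4.1 states that the Kalman-like estimator and a belief-threshold scheduler are jointly optimal. It assumes a scalar source with coefficient $a$, symmetric unimodal noise, and a GE channel with $p_{11}\ge p_{01}$ and $a^2(1-p_{01})<1$.

The proof in [1] needs the error density to remain unimodal for each value of the sensor's belief. It obtains this from [1, Lemma 3.4], which updates the belief independently of the error. However, the next belief depends on whether the sensor attempted, and therefore on the error. For example, take $p_{11}>p_{01}>15/16$, $a=4$ and noise uniform on $[-1,1]$. Let the sensor attempt at time 1 when $|e(1)|\ge 1/2$. On the event $b(2)=p_{01}$, the error $e(2)$ has no mass in $(-1,1)$, so its density is not unimodal. We therefore do not use the joint optimality claim of [1].

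With the estimator held fixed, Dutta and Singh [2] prove a belief threshold for Gaussian sources over positively correlated GE channels. Mitsuhashi and Sasahara [3] obtain monotonicity results for multi-state hidden channels. They also fix the estimator, and their scheduler does not see the source.

Joint optimality was proved by majorization for ideal links in [4], [5], and for fading channels whose state is observed in [6], [7]. In these works the scheduler's actions do not affect what it learns about the channel. The vector sources in [5] are isotropic Gaussian. A global optimality theorem for general Gauss–Markov sources over a reliable link is stated in [8], and we make no use of it. Molin and Hirche [9] show that over an ideal link the estimator reduces to a linear predictor plus a bias, and that the bias can help when the noise is bimodal. We use their reduction.

This work goes beyond [1] in the following directions:

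1. At low prices we obtain all the conclusions of [1, Theorem 4.1] without unimodality, without positive correlation, in every dimension, and under the exact stability condition. All of them except the scalar belief threshold also hold for any finite number of channel states.
2. We prove joint optimality in cases (b)–(d) above, all of which allow negative correlation.
3. In every case we prove that the optimal estimator is unique and that the scheduler is monotone in the size of the error. Such monotonicity is only observed numerically in [1].

Our theorem does not cover the whole parameter range stated in [1].

The method avoids majorization. A scheduler can make silence informative only by departing from the best symmetric rule. We bound what the estimator gains from these departures by what they cost. The tools are the performance-difference identity of dynamic programming (see [10]) and a margin estimate like those used in classification [11].

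*Notations:* $|\cdot|$ is the Euclidean norm, $r_A$ is the spectral radius of $A$, and $\mathbb E[X;E]=\mathbb E[X\mathbf 1_E]$. For real $z$, $z^\pm=\max(\pm z,0)$. The letters $c,C$ denote positive constants that may change from line to line.

## II. Problem Formulation

The source evolves in $\mathbb R^n$ as
$$x(t+1)=Ax(t)+w(t),\tag{1}$$
and $x(0)$ is known to both parties. For $n=1$ we write $A=a$ and $\sigma^2=\mathbb Ew^2$.

**Assumption 1.** The $w(t)$ are i.i.d. with finite second moment and an even density $\varphi\le\bar\varphi<\infty$.

We call $\varphi$ *unimodal* if it is a nonincreasing function of $|w|$.

The channel state $c(t)$ is a finite Markov chain whose transition matrix $P$ has positive entries. Given the states, slot $t$ is *open* with probability $s_{c(t)}$, independently across slots. The vector $s$ is neither all zeros nor all ones. The channel is independent of the noise. The GE channel of [1] has states $\{0,1\}$, $s=(0,1)$, and probabilities $p_{01},p_{11}$ of moving to state 1.

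Put $\underline b=\min_i(Ps)_i>0$ and $\bar b=\max_i(Ps)_i<1$. Let $\gamma$ be the spectral radius of $P\,\mathrm{diag}(1-s)$, so that $\gamma=1-p_{01}$ for the GE channel. Since $P$ is positive, this matrix has a positive right eigenvector $v$ for $\gamma$. Hence
$$C^{-1}\gamma^i\le\mathbb P(\text{slots }t+1,\dots,t+i\text{ are closed}\mid c(t))\le C\gamma^i.\tag{2}$$

### A. Decision makers

The sensor chooses $u(t)\in\{0,1\}$. The estimator receives $x(t)$ if $u(t)=1$ and the slot is open, and a blank otherwise.

*Information at the sensor:* It knows $x(0),\dots,x(t)$, its past actions, and their outcomes. Its *belief* $\nu(t)$ is the conditional law of $c(t)$, and $b(t)=\nu(t)s$ is the probability that an attempt succeeds. The next belief is $\nu P$ after silence, $\nu^+$ after a success and $\nu^-$ after a failure. Bayes' rule gives
$$\nu P=b\nu^++(1-b)\nu^-.\tag{3}$$
All three lie in the convex hull $\mathcal B$ of the rows of $P$. Thus $b(t)\in[\underline b,\bar b]$ for $t\ge1$.

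*Information at the estimator:* It forms $\hat x(t)$ from what it has received up to and including time $t$.

### B. Optimization Problem

*Problem 1:* Given $\lambda>0$ and $\beta\in(0,1)$, minimize
$$\mathbb E\sum_{t\ge0}\beta^t\big(|x(t)-\hat x(t)|^2+\lambda u(t)\big)\tag{4}$$
over all pairs of measurable scheduling and estimation strategies.

## III. Preliminary Results

The Kalman-like estimator is
$$\hat x(0)=x(0),\qquad \hat x(t)=\begin{cases}x(t)&\text{if a packet arrives,}\\ A\hat x(t-1)&\text{otherwise.}\end{cases}\tag{5}$$
Its error before transmission is $e(t)=x(t)-A\hat x(t-1)$, with $e(0)=0$.

**Lemma 3.1.** At each time, no pair has a smaller mean squared error than (5) with an attempt in every slot. Problem 1 has finite value if and only if $\beta\gamma r_A^2<1$.

*Proof.* Condition on the channel path, and let $t'$ be the last open slot up to $t$, or $0$ if there is none. Any $\hat x(t)$ is independent of $w(t'),\dots,w(t-1)$. Its mean squared error is therefore at least that of $A^{t-t'}x(t')$, which proves the first claim.

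The minimal error equals $\sum_{i<t}\mathbb P(\text{slots }t-i,\dots,t\text{ are closed})\,\mathbb E|A^iw|^2$. The noise covariance is positive definite. By (2), the discounted sum is finite exactly when $\sum_i(\beta\gamma)^i\|A^i\|^2<\infty$. ∎

We assume this necessary condition from now on.

**Assumption 2.** $\beta\gamma r_A^2<1$.

With (5) fixed, the sensor faces a Markov decision process with state $(e,\nu)$, two actions and nonnegative costs. For such processes, value iteration from zero converges to the value function, and a rule minimizing the Bellman equation is optimal [12, Ch. 9]. Write $V$ for the value function and $K(\nu)=\beta\,\mathbb EV(w,\nu)$. Then $V=\min(Q^0,Q^1)$, where
$$\begin{aligned}Q^0(e,\nu)&=|e|^2+\beta\,\mathbb EV(Ae+w,\nu P),\\ Q^1(e,\nu)&=\lambda+bK(\nu^+)+(1-b)\big[|e|^2+\beta\,\mathbb EV(Ae+w,\nu^-)\big].\end{aligned}\tag{6}$$
The function $V$ is even in $e$. It is concave in $\nu$, being an infimum of linear functions. Comparison with always attempting gives $V\le C(1+|e|^2)$.

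Put $D=Q^0-Q^1$, and let $f^\star$ be the rule that attempts exactly when $D\ge0$.

### A. Equivalent Problem

A *cycle* begins at a time $t_0$ that is $0$ or a delivery time, and ends at the next delivery $t_0+\tau$, where $\tau\le\infty$. Condition on the sensor's information after slot $t_0$, and let $\nu\in\mathcal B$ be its next belief. During the cycle the estimator sees only blanks. Hence, as in [9],
$$\hat x(t_0+k)=A^kx(t_0)+m_k,\qquad 1\le k<\tau,$$
for a deterministic sequence of *offsets* $m=(m_k)$.

Index variables by the age $k$, and let $e_k=x(t_0+k)-A^kx(t_0)$. For a scheduler $f$ within the cycle, define
$$J(f,m)=\mathbb E\Big[\sum_{1\le k\le\tau}\beta^k\lambda u_k+\sum_{1\le k<\tau}\beta^k|e_k-m_k|^2+\beta^\tau K(\nu_{\tau+1})\Big].\tag{7}$$
This is the total cost of using $(f,m)$ for one cycle, and $f^\star$ with (5) afterwards. In particular $J(f,0)\ge K(\nu)$.

**Lemma 3.2.** Suppose that
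$$J(f,m)>K(\nu)\quad\text{for all }\nu\in\mathcal B,\text{ all }f,\text{ and all }m\ne0.\tag{8}$$
Then $f^\star$ and (5) are jointly optimal, and every optimal pair satisfies (5) almost surely.

*Proof.* Take any pair. Let $t_0=0,t_1,t_2,\dots$ be the starting times of its cycles. Let $J_i$ and $K_i$ be the values of (7) and $K(\nu)$ for cycle $i$.

The expected cost incurred in $(t_i,t_{i+1}]$ is at least $\mathbb E[\beta^{t_i}J_i-\beta^{t_{i+1}}K_{i+1}]$. Since $K$ is bounded and $t_i\ge i$, summation shows that (4) is at least
$$\mathbb E[\lambda u(0)+K_0]+\sum_i\mathbb E[\beta^{t_i}(J_i-K_i)].$$
The first term is at least $V(0,\nu(0))$, which is the cost of $f^\star$ with (5). The other terms are nonnegative. Equality forces zero offsets in every cycle and zero error at the times $t_i$. ∎

To verify (8), let $u_k^\star=f^\star(e_k,\nu_k)$ and $\mathcal E_k=\{\tau\ge k,\ u_k\ne u_k^\star\}$. Define
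$$S_k=\mathbb P(\tau>k),\qquad M_k=\mathbb E[e_k;\tau>k],\qquad R_k=\mathbb E[\,|D(e_k,\nu_k)|;\mathcal E_k].$$
Note that $S_0=1$ and $S_k\ge(1-\bar b)S_{k-1}$.

Next, start in state $(e,\nu)$ at step 0, take action $u$, and follow $f^\star$ afterwards. Let $\psi_i^u(e,\nu)$ be the expectation of the error at step $i$ on the event that steps $0,\dots,i$ bring no delivery. Put $\Psi_i=\psi_i^0-\psi_i^1$, so that $\Psi_0=be$.

**Lemma 3.3.** If $J(f,0)$ and $J(f,m)$ are finite, then
$$J(f,m)-K(\nu)=\sum_{k\ge1}\beta^k\big(R_k+S_k|m_k|^2-2m_k\cdot M_k\big),\tag{9}$$
$$M_k=\sum_{j=1}^k\mathbb E\big[(u_j^\star-u_j)\Psi_{k-j}(e_j,\nu_j);\tau\ge j\big].\tag{10}$$

*Proof.* We have $Q^{u_k}=V+|D|\mathbf 1\{u_k\ne u_k^\star\}$. Sum this identity over ages up to $N$. The remainder is at most $C\beta^N(1+\mathbb E[|e_N|^2;\tau>N])$, which tends to zero. Thus $J(f,0)=K(\nu)+\sum_k\beta^kR_k$.

Expanding $|e_k-m_k|^2$ gives (9). All series converge absolutely, because $|m_k|^2\le2|e_k|^2+2|e_k-m_k|^2$.

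For (10), consider the scheduler that follows $f$ through age $j$ and $f^\star$ afterwards. For $j=0$ its first moment $M_k$ vanishes, since $f^\star$ and $\varphi$ are even. Passing from $j-1$ to $j$ adds the $j$th term of (10). ∎

**Lemma 3.4.** Let $J(f,0)$ and $J(f,m)$ be finite. Suppose that for a function $h\ge0$ and all $i\ge0$, $j\ge1$,

- (i) $|\Psi_i(e,\nu)|\le C_1\varrho^ih(e)$ on $\mathbb R^n\times\mathcal B$;
- (ii) $S_{j+i}\ge c_1\zeta^iS_{j-1}$, where $\beta\varrho^2<\zeta$;
- (iii) $\mathbb E[h(e_j);\mathcal E_j]^2\le\eta\,S_{j-1}R_j$.

If $2C_1^2\eta\le c_1(1-\varrho\sqrt{\beta/\zeta})^2$, then
$$J(f,m)\ge K(\nu)+\tfrac12\sum_k\beta^kS_k|m_k|^2.$$

*Proof.* By (10) and (i)–(iii),
$$\sqrt{\beta^k/S_k}\,|M_k|\le C_1\sqrt{\eta/c_1}\sum_{j\le k}\big(\varrho\sqrt{\beta/\zeta}\big)^{k-j}\sqrt{\beta^jR_j}.$$
Young's convolution inequality gives $\sum\beta^k|M_k|^2/S_k\le\frac12\sum\beta^kR_k$. Now insert $2m_k\cdot M_k\le\frac12S_k|m_k|^2+2|M_k|^2/S_k$ in (9). ∎

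## IV. Jointly Optimal Policies

Put $\alpha=|a|/\sqrt{1-\bar b}$ when $A=aI$. Our main result is the following.

**Theorem 4.1.** Let Assumptions 1 and 2 hold, together with one of the conditions below.

- **(a)** $\lambda\le\lambda_0$, where $\lambda_0>0$ depends on $A$, $\varphi$, $\beta$ and the channel.
- **(b)** $n=1$, $|a|<1$, $\varphi$ is unimodal, the channel is any GE channel, and $\lambda\ge\lambda_1$. Here $\lambda_1<\infty$ depends on $a$, $\varphi$, $\beta$ and the channel.
- **(c)** $n=1$, $\varphi$ is unimodal, and $|a|\le a_0$. Here $a_0>0$ depends only on $\underline b$, $\bar b$ and $\sigma\bar\varphi$.
- **(d)** $A=aI$, $w\sim N(0,\sigma^2I)$, $a^2<\min(\underline b,1-\bar b)$, and
$$n\ge3+\frac{21}{(\underline b-a^2)^2(1-\bar b)^2(1-\alpha)^8}.\tag{11}$$

Then the following hold for Problem 1.

1. The estimator (5) and the stationary scheduler $u(t)=f^\star(e(t),\nu(t))$ are jointly optimal. Every optimal pair satisfies (5) almost surely.
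2. The scheduler is even in $e$. For each $\nu\in\mathcal B$ and unit vector $\omega$, there is $\theta(\omega,\nu)\ge0$ such that it attempts at $e=r\omega$, $r\ge0$, exactly when $r\ge\theta(\omega,\nu)$. In cases (b)–(d), $\theta$ does not depend on $\omega$.
3. In case (a) with a GE channel of either correlation sign, it attempts at $b\in[\underline b,\bar b]$ exactly when $b\ge b^\star(e)$. The threshold $b^\star$ is even and nonincreasing along rays.

*Proof.* By Lemma 3.2, part 1 follows from (8). Appendix II proves (8) and parts 2 and 3 in case (a). Appendix III proves (8) and part 2 in case (b). Appendix IV does the same in cases (c) and (d). ∎

The restriction on the price in (a) cannot be removed, because of the effect of bimodal noise found in [9]. Take $a=0$, $\lambda=1$, a memoryless channel with $b=0.9$, and noise concentrated near $\pm1$. The best cost per slot with (5) is close to $1$. An estimator that outputs $1$ on every blank achieves a cost close to $0.7$.

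## V. Optimal Policies for the Average Cost Problem

Conditions (c) and (d) do not involve $\beta$. This allows us to treat
$$\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t<T}\big(|x(t)-\hat x(t)|^2+\lambda u(t)\big).\tag{12}$$

**Theorem 5.1.** Let Assumption 1 and condition (c) or (d) hold. For every $\lambda>0$, the estimator (5) and a scheduler of the form $u(t)=\mathbf 1\{|e(t)|\ge\theta(\nu(t))\}$, $t\ge1$, jointly minimize (12).

*Proof.* Take $\beta\ge1/2$. Let $L_\beta$ be the infimum of $V$ over all errors and beliefs, and put $H_\beta=V-L_\beta\ge0$. Since $|a|<1$, never attempting shows that $(1-\beta)L_\beta\le C$.

By (6) and Lemma A.2 in Appendix I, $L_\beta\ge\beta\inf_{\mathcal B}V(0,\cdot)$. Hence $H_\beta(0,\nu')\le C$ for some $\nu'\in\mathcal B$. Every entry of $\nu'$ is at least $p=\min P_{ij}$. Concavity and nonnegativity give $pH_\beta(0,\nu)\le H_\beta(0,\nu')$ for every belief $\nu$. With Lemma A.2, this yields $H_\beta\le C(1+|e|^2)$ uniformly in $\beta$.

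Concavity in $\nu$ and Lemma A.2 make the $H_\beta$ locally equi-Lipschitz on $\mathbb R^n\times\mathcal B$. Along a sequence $\beta\uparrow1$, therefore, $H_\beta\to H\ge0$ and $(1-\beta)L_\beta\to g$. By dominated convergence, $(g,H)$ solves the average cost optimality equation for the estimator (5).

Since $H\ge0$, the minimizing rule has average cost at most $g$. The lower bound on the slope of $D$ in Lemma A.2 passes to the limit, so this rule is a threshold in $|e|$.

By Theorem 4.1, every pair has discounted cost at least $L_\beta$. The Abelian inequality for nonnegative sequences shows that its cost (12) is at least $g$. ∎

## VI. Conclusion

We compared the cost of departing from the best symmetric scheduler with the gain that such departures offer the estimator. This proves exact joint optimality of the Kalman-like estimator under conditions (a)–(d). These include vector sources, multimodal noise, negative correlation and multi-state channels.

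The conditions are only sufficient. We have not computed $\lambda_0$ or $\lambda_1$, the value of $a_0$ given by the proof is small, and the dimension in (11) is large. We make no claim for the remaining parameters of [1, Theorem 4.1].

## Appendix I: Preliminary Results for Section IV

**Lemma A.1.** Let $\varphi$ be unimodal and $0\le q\le1$. Then $\mathbb E[(x+w)\,q(|x+w|)]=\tilde q(|x|)\,x$ with $0\le\tilde q\le1$.

*Proof.* By orthogonal symmetry the expectation has the form $\tilde q(|x|)x$. Its inner product with $x$ is
$$\int_{x\cdot y>0}(x\cdot y)\,q(|y|)\,[\varphi(y-x)-\varphi(y+x)]\,dy.$$
The bracket is nonnegative, and for $q\equiv1$ the integral equals $|x|^2$. ∎

The *slopes* of a radial function are its difference quotients with respect to $|e|^2$.

**Lemma A.2.** Let $A=aI$ with $|a|<1$, and let $\varphi$ be unimodal.

1. $\Psi_i(e,\nu)=a^iq_i(|e|,\nu)\,e$ with $|q_i|\le1$.
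2. $V$ is radial, with slopes in $[0,L]$, where $L=1/(1-a^2)$.
3. If $a^2<b$, the slopes of $D$ are at least $b-a^2$. Hence there is $\theta=\theta(\nu)\ge0$ such that $D\ge0$ exactly when $|e|\ge\theta$, and $|D|\ge(b-a^2)\big||e|^2-\theta^2\big|$.

*Proof.* By Anderson's theorem [13], $\mathbb P(|x+w|\le t)$ is nonincreasing in $|x|$. Convolution with $\varphi$ therefore preserves radial monotonicity.

Let $F$ have slopes in $[0,L]$. Applying this fact to $F$ and to $L|e|^2-F$ shows that $\mathbb EF(ae+w)$ has slopes in $[0,a^2L]$. In value iteration, $Q^0$ thus has slopes in $[1,L]$ and $Q^1$ has slopes in $[0,(1-b)L]$. This gives 2. It also gives 3, since $1-(1-b)L=(b-a^2)L$.

The rule $f^\star$ is radial. Lemma A.1 and induction on $i$ show that each $\psi_i^u$ is $a^ie$ times a radial function with values in $[0,1]$. This gives 1. ∎

**Lemma A.3.** If $X\ge0$ and $\mathbb P(E\cap\{X\le y\})\le\ell y$ for all $y>0$, then $\mathbb P(E)^2\le2\ell\,\mathbb E[X;E]$.

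*Proof.* We have $\mathbb E[X;E]\ge\int_0^\infty(\mathbb P(E)-\ell y)^+dy$. ∎

**Lemma A.4.** Let $p$ be a density on $\mathbb R^n$, $\Lambda$ a seminorm, $\kappa>0$ and $\theta\ge0$. Then
$$\int\big(2\Lambda(e)-\kappa\big||e|^2-\theta^2\big|\big)^+p(e)\,de\le\frac2\kappa\int_{|\omega|=1}\Lambda(\omega)^2\sup_{r>0}r^np(r\omega)\,d\omega.$$
For $n=1$ the last integral is a sum over $\omega=\pm1$.

*Proof.* The set $\{r>0:|r-\theta^2/r|\le t\}$ has length $t$. Hence
$$\int_0^\infty\big(2\Lambda(\omega)-\kappa|r-\theta^2/r|\big)^+dr=2\Lambda(\omega)^2/\kappa.$$
The claim follows in polar coordinates. ∎

## Appendix II: Proof of Theorem 4.1 in Case (a)

Put $\delta=\lambda^{n/2}$. Constants here do not depend on $\lambda\le1$, $m$, $\nu$ or the age, and $\lambda$ is taken sufficiently small.

Fix $r_1>\max(1,r_A)$ and $\gamma_1>\gamma$ with $\beta\gamma_1^2r_1^2<\gamma$. This is possible by Assumption 2, and $\|A^i\|\le Cr_1^i$. Given the past, the next error falls in any specified ball of radius $C\sqrt\lambda$ with probability at most $C\delta$.

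**Step I: A best response is rarely silent.** The quantity (7) is the cost of a pair, so Lemma 3.1 gives
$$J(f,m)\ge K(\nu)-\lambda/(1-\beta)\quad\text{for all }f,m,\nu.\tag{13}$$
Fix $m$. It suffices to prove (8) for a best response $f$ to $m$ with $J(f,m)<\infty$. We take $f$ to minimize its Bellman equation, with ties resolved in favor of attempting.

At age $k$ and error $e$, let $F(\nu')$ be $|e-m_k|^2$ plus the optimal discounted continuation cost when the next belief is $\nu'$. The function $F$ is concave. By (3), silence costs at least $bF(\nu^+)+(1-b)F(\nu^-)$. An attempt costs $\lambda+bK(\nu^+)+(1-b)F(\nu^-)$.

The continuation is a cycle with offsets $m_{k+i}-A^ie$. So (13) gives $F(\nu^+)\ge|e-m_k|^2+K(\nu^+)-C\lambda$. Hence $f$ is silent only when $|e_k-m_k|\le C\sqrt\lambda$.

**Step II: The shape of $D$.** Let $U(e,\nu)$ be the cost of always attempting with (5). It is affine in $\nu$, and $U(e,\nu)-U(0,\nu)=e^\top G_\nu e$ with $0\preceq G_\nu\preceq CI$.

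Before the first open slot, the error under (5) does not depend on the scheduler. From that slot on, the argument of Lemma 3.1 applies. Thus $0\le U-V\le C\lambda$.

Put $W(e,\nu)=\beta\,\mathbb E(U-V)(Ae+w,\nu)$ for $\nu\in\mathcal B$. From (3) and (6),
$$D=b\,e^\top(I+\beta A^\top G_{\nu^+}A)e-\lambda-W(e,\nu P)+(1-b)W(e,\nu^-)+bW(0,\nu^+),\tag{14}$$
$$U-V=D^-+(1-b)W(e,\nu^-)+bW(0,\nu^+).\tag{15}$$
By (14), $D^-\le C\lambda\mathbf 1\{|e|\le C\sqrt\lambda\}$ on $\mathcal B$. Then (15) gives $\sup W\le\beta(C\lambda\delta+\sup W)$, so $\sup W\le C\lambda\delta$.

Fix $0<t\le\sqrt\lambda$. Let $\Omega_W$ and $\Omega_D$ be the suprema of the increments of $W$ and $D^-$ over $|e-e'|\le t$ and $\nu\in\mathcal B$. Both are finite. Since $D^-$ vanishes outside a ball of radius $C\sqrt\lambda$, (14) gives
$$\Omega_D\le C\sqrt\lambda\,t+2\Omega_W.$$
Iterate (15) along successive failures. This writes $W(e,\nu)-W(e',\nu)$ as a sum over $j\ge1$ of expected increments of $D^-$, with weights at most $C(\beta\gamma)^j$. The $j$th increment is between points at distance at most $\|A^j\|t$. It is nonzero with probability at most $C\delta$. Therefore
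$$\Omega_W\le C\delta\sum_j(\beta\gamma)^j(1+\|A^j\|)\,\Omega_D\le C\delta\,\Omega_D.$$
It follows that $W$ is $C\delta\sqrt\lambda$-Lipschitz in $e$.

Along a ray, (14) now reads $D(r\omega,\nu)=gr^2-\lambda+\xi(r)$. Here $\underline b\le g\le C$, $|\xi|\le C\delta\lambda$, and $\xi$ is $C\delta\sqrt\lambda$-Lipschitz. If $gr^2\le\lambda/2$, then $D\le-\lambda/4$. Beyond that point, $\partial_rD\ge gr$ almost everywhere.

So $D$ has a single zero $\theta=\theta(\omega,\nu)\in[c\sqrt\lambda,C\sqrt\lambda]$, and
$$|D(r\omega,\nu)|\ge c|r^2-\theta^2|.\tag{16}$$
This proves part 2.

For a GE channel, $\nu^+$ and $\nu^-$ do not depend on $b$. Thus $D$ is concave in $b\in[0,1]$, and (14) gives $D=b\,q(e)-\lambda+O(\delta\lambda)$ for a quadratic form $q$. If $D(e,b)\ge0$ for some $b\le\bar b$, then
$$D(e,1)\ge\lambda(1/\bar b-1-C\delta)>0.$$
By concavity, $D(e,\cdot)\ge0$ on $[b,1]$. Together with part 2, this proves part 3.

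**Step III: Survival bounds.** Both $f$ and $f^\star$ are silent only in balls of radius $C\sqrt\lambda$. Let $\mathcal G_k$ be the full history through age $k$, including the channel states. Under either rule, on $\{\tau>k\}$,
$$\mathbb E[v_{c_{k+1}}\mathbf 1_{\tau>k+1}\mid\mathcal G_k]\le\gamma v_{c_k}+C\delta\le\gamma_1v_{c_k}.$$
Hence $\mathbb P(\tau>k+i\mid\mathcal G_k)\le C\gamma_1^i$.

The noise $w_{j-1}$ that enters $e_j$ is independent of $\{\tau>j-1\}$. So $\mathbb E[|w_{j-1}|^2;\tau>k]\le C\gamma_1^k$ for $j\le k$. Minkowski's inequality gives $\mathbb E[|e_k|^2;\tau>k]\le C(\gamma_1r_1^2)^k$, and therefore $J(f,0)<\infty$.

Define $\bar\psi_i^u$ like $\psi_i^u$, but with an attempt at every step after the initial one. Then $|\bar\psi_i^u|\le C(\gamma r_1)^i|e|$. The telescoping used for (10) gives, with expectations under $f^\star$ after the initial action,
$$\psi_i^u=\bar\psi_i^u+\sum_{j=1}^i\mathbb E\big[(\bar\psi^0_{i-j}-\bar\psi^1_{i-j})(e_j,\nu_j);\ \tau\ge j,\ u_j=0\big].$$
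The $j$th term has norm at most $C\sqrt\lambda(\gamma r_1)^{i-j}\gamma_1^j$. So Lemma 3.4(i) holds with $\varrho=\gamma_1r_1$ and $h(e)=|e|+\sqrt\lambda$. By (2), condition (ii) holds with $\zeta=\gamma$.

**Step IV: Condition (iii).** On $\mathcal E_j$ one of the two rules is silent, so $\mathbb P(\mathcal E_j)\le C\delta S_{j-1}$. We split $\mathcal E_j$ into two parts.

Where $|e_j|\ge2\theta$, (16) gives $h^2\le C|D|$. By Cauchy–Schwarz, the squared expectation of $h$ on this part is at most $C\delta S_{j-1}R_j$.

Where $|e_j|<2\theta$, we have $h\le C\sqrt\lambda$. By (16), the set $\{|e|<2\theta,\ |D|\le y\}$ has volume at most $C\delta y/\lambda$. Lemma A.3 with $\ell=C\delta S_{j-1}/\lambda$ gives the same bound for this part.

Thus (iii) holds with $\eta=C\delta$. Lemma 3.4 yields (8) for small $\lambda$. ∎

## Appendix III: Proof of Theorem 4.1 in Case (b)

We identify $\nu$ with $b$. Constants here do not depend on $\lambda$, $m$, $b$ or the age, and $\lambda$ is taken sufficiently large.

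**Step I: The noiseless problem.** A *schedule* $\mathbf u\in\{0,1\}^{\mathbb Z_+}$ lists the actions taken until the first delivery. For an initial belief $b\in[\underline b,\bar b]$, let $N(\mathbf u)$ be its expected discounted number of attempts. Put
$$T(\mathbf u)=\sum_{k\ge0}(\beta a^2)^k\,\mathbb P(\text{no delivery in steps }0,\dots,k).$$

*Claim.* Let $z>0$. If $\mathbf u^0$ and $\mathbf u^1$ begin with $0$ and $1$ respectively, and both minimize $N+zT$, then $T(\mathbf u^0)>T(\mathbf u^1)$.

It suffices to show that $N(\mathbf u^0)<N(\mathbf u^1)$. This is clear if $\mathbf u^0$ never attempts. Otherwise, let its first attempt be at step $k\ge1$, with belief $b_k$. Let $\tilde{\mathbf u}$ be its tail from that step, and put $z_k=a^{2k}z<z$.

A failure resets the belief. So a schedule that begins with $1$ has $N=1+(1-b)N'$ and $T=(1-b)T'$, where $N'$ and $T'\le1/(1-\beta a^2)$ do not depend on $b$. Its saving over never attempting,
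$$\Gamma(z,b)=z/(1-\beta a^2)-N-zT,$$
is nondecreasing in $b$ and strictly increasing in $z$.

The saving of $\mathbf u^0$ is $\beta^k\Gamma_{\tilde{\mathbf u}}(z_k,b_k)$, which is nonnegative by optimality. If $b_k\le b$, starting $\tilde{\mathbf u}$ at once would save strictly more. Hence $b_k>b$.

Also, $\mathbf u^1$ minimizes $N'+zT'$, and $\tilde{\mathbf u}$ minimizes $N'+z_kT'$. Comparing these two inequalities gives $N'(\tilde{\mathbf u})\le N'(\mathbf u^1)$. Therefore
$$N(\mathbf u^0)=\beta^k\big(1+(1-b_k)N'(\tilde{\mathbf u})\big)\le\beta N(\mathbf u^1),$$
which proves the claim.

**Step II: The shape of $D$.** Never attempting gives $K\le C$ and $Q^0\le C(1+e^2)$. By (6) and concavity, $Q^1\ge\lambda$ and $D\ge\underline be^2-\lambda-C$. Put $z=e^2/\lambda$. There are constants $0<z_-<z_+$ such that

- $D\le-\lambda/2$ for $z\le z_-$;
- $D\ge\underline be^2/2\ge\lambda$ for $z\ge z_+$.

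There is $\varepsilon\in(0,1/2)$ with the following property. Let $z\in[z_-,z_+]$ and $b\in[\underline b,\bar b]$. Let $\mathbf u^0,\mathbf u^1$ be random schedules beginning with $0$ and $1$, whose mean costs $N+zT$ are within $2\varepsilon$ of the minimum. Then
$$\mathbb ET(\mathbf u^0)-\mathbb ET(\mathbf u^1)\ge\varepsilon.\tag{17}$$
Indeed, the space of schedules is compact, and $N,T$ are jointly continuous in the schedule and $b$. If no such $\varepsilon$ existed, weak limits would give laws supported on minimizers that contradict Step I.

Return to the noisy problem, started from $(e,b)$ with $z\le z_+$. Write a scheduler as a function of the future noise. Until the first delivery, it is then a random schedule $\mathbf u$ independent of the channel. The error at step $k$ is $a^ke+\xi_k$, where $\mathbb E\xi_k^2\le C$. The cost is therefore
$$\lambda\,\mathbb E[N(\mathbf u)+zT(\mathbf u)]+O(\sqrt\lambda).$$
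With $\mathbf u$ held fixed, it is a quadratic in $e$ with derivative $2e\,\mathbb ET(\mathbf u)+O(1)$.

Each $Q^u$ is an attained minimum of such quadratics. It is thus locally Lipschitz, and wherever it is differentiable its derivative is that of a minimizer. If $|D|\le\varepsilon\lambda$, the minimizers for $Q^0$ and $Q^1$ satisfy (17). Hence
$$\partial_eD\ge c\sqrt\lambda\quad\text{a.e. on }\{e>0:|D|\le\varepsilon\lambda\}.$$
So $D$ crosses the band $[-\varepsilon\lambda,\varepsilon\lambda]$ once on $e>0$, with a single zero $\theta(b)\in[c\sqrt\lambda,C\sqrt\lambda]$. With the bounds at the start of this step, we obtain part 2 and
$$|D(e,b)|\ge c|e^2-\theta(b)^2|.\tag{18}$$

**Step III: Attempts may be assumed rare.** Take $(f,m)$ with finite cost, and put $B_j=\mathbb E[e_j^2\mid\tau\ge j]$. Given $\tau\ge j$, switching to permanent silence and zero offsets has remaining cost at most $C(1+B_j)$, discounted to age $j$.

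If this switch is strictly cheaper at some age, make it at the first such age. This lowers $J$ strictly, so it then suffices to prove $J\ge K$ for the modified pair. With or without a switch, we now have
$$\lambda\,\mathbb P(u_j=1\mid\tau\ge j)\le C(1+B_j)\quad\text{for all }j.$$
Moreover, $B_1=\sigma^2$ and $B_{j+1}\le a^2B_jS_{j-1}/S_j+\sigma^2$. Put $\zeta=(1+a^2)/2$. For large $\lambda$, induction gives
$$B_j\le\sigma^2/(1-a^2/\zeta),\qquad S_j\ge\zeta S_{j-1}.$$
Thus Lemma 3.4(ii) holds. By Lemma A.2, condition (i) holds with $h=|e|$ and $\varrho=|a|$. Also $J(f,0)<\infty$, because $|a|<1$.

**Step IV: Condition (iii).** On $\mathcal E_j$, either $u_j=1$ or $|e_j|\ge\theta$. Step III and Chebyshev's inequality give $\mathbb P(\mathcal E_j)\le CS_{j-1}/\lambda$.

Where $|e_j|\notin[\theta/2,2\theta]$, (18) gives $e_j^2\le C|D|$. By Cauchy–Schwarz, the squared expectation of $|e_j|$ on this part of $\mathcal E_j$ is at most $C\lambda^{-1}S_{j-1}R_j$.

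Where $|e_j|\in[\theta/2,2\theta]$, the density of $e_j$ given the past is at most
$$\bar\varphi\,\mathbf 1\{|ae_{j-1}|\ge\theta/4\}+\varphi(\theta/4).$$
Unimodality gives $\varphi(y)\le3\sigma^2/(2|y|^3)$. So the mean of this bound, given $\tau\ge j$, is at most $C/\lambda$.

By (18), the set $\{|D|\le y\}$ has length at most $Cy/\sqrt\lambda$. Lemma A.3 therefore applies with $\ell=C\lambda^{-3/2}S_{j-1}$. Since $e_j^2\le C\lambda$ on this part, the squared expectation of $|e_j|$ on it is at most $C\lambda^{-1/2}S_{j-1}R_j$.

Thus (iii) holds with $\eta=C\lambda^{-1/2}$. Lemma 3.4 yields (8) for large $\lambda$. ∎

## Appendix IV: Proof of Theorem 4.1 in Cases (c) and (d)

In both cases we may assume $a^2<\min(\underline b,1-\bar b)$, so that $\alpha<1$. Part 2 is Lemma A.2, and $J(f,0)$ is finite for every $f$.

Let $J(f,m)<\infty$ and $m\ne0$. Put $\|m\|^2=\sum_j\beta^jS_{j-1}|m_j|^2\in(0,\infty)$.

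**Step I: Common estimates.** We use the bound $S_{k+i}\ge(1-\bar b)^iS_k$ twice. First, for $l\in\{0,1\}$, Young's inequality gives
$$\sum_j\beta^jS_{j-1}\Big(\sum_{i\ge l}(\beta|a|)^i|m_{j+i}|\Big)^2\le\frac{\alpha^{2l}}{(1-\alpha)^2}\|m\|^2.\tag{19}$$
Second, $e_j=\sum_{i<j}a^iw_{j-1-i}$, and $w_k$ is independent of $\{\tau>k\}$. Put $x_j=ae_{j-1}$. For every unit vector $\omega$, Minkowski's inequality gives
$$\mathbb E[(\omega\cdot e_j)^2\mid\tau\ge j]\le\frac{\sigma^2}{(1-\alpha)^2},\qquad \mathbb E[(\omega\cdot x_j)^2\mid\tau\ge j]\le\frac{\sigma^2\alpha^2}{(1-\alpha)^2}.\tag{20}$$

Insert (10) in (9) and exchange the sums. This is justified by Lemma A.2, (19) and Cauchy–Schwarz. With $d_j=u_j^\star-u_j$, we get
$$J(f,m)-K=\sum_j\beta^j\,\mathbb E[Z_j;\tau\ge j],$$
$$Z_j=|D|\,|d_j|+(1-b_ju_j)|m_j|^2-2d_j\sum_{i\ge0}\beta^im_{j+i}\cdot\Psi_i(e_j,\nu_j).\tag{21}$$
Given the past, $b_j$, $\theta=\theta(\nu_j)$ and $x_j$ are fixed, and $e_j=x_j+w$.

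**Step II: Case (d).** Rescale so that $\sigma=1$. Put $\kappa=\underline b-a^2$ and $\Lambda_j(e)=\sum_{i\ge0}(\beta|a|)^i|e\cdot m_{j+i}|$. By Lemma A.2,
$$Z_j\ge(1-\bar b)|m_j|^2-\big(2\Lambda_j(e_j)-\kappa\big||e_j|^2-\theta^2\big|\big)^+.\tag{22}$$

Fix $x$, and let $g_\omega(r)=r^n\varphi(r\omega-x)$. If $\omega\cdot x\ge0$, the mode of $g_\omega$ is at least $\sqrt n$, and beyond the mode $(\log g_\omega)''\ge-2$. Hence
$$\sup g_{-\omega}\le\sup g_\omega\le\frac2{\sqrt\pi}\int_0^\infty g_\omega(r)\,dr.$$
For a unit vector $y$ and $e=x+w$, it follows that
$$\int_{|\omega|=1}(\omega\cdot y)^2\sup g_\omega\,d\omega\le\frac4{\sqrt\pi}\,\mathbb E\frac{(e\cdot y)^2}{|e|}\le\frac{4\,\mathbb E(e\cdot y)^2}{\sqrt{\pi(n-3)}}.\tag{23}$$
For the last step, the component $e_\perp$ orthogonal to $y$ is independent of $e\cdot y$. Also $|e_\perp|^2$ stochastically dominates a $\chi^2_{n-1}$ variable, whose reciprocal has mean $1/(n-3)$.

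Apply Lemma A.4 to (22). Bound $\Lambda_j(\omega)^2$ by Cauchy–Schwarz with the weights $(\beta|a|)^i|m_{j+i}|$. Then (23), (20) and (19) give
$$J(f,m)-K\ge\Big[1-\bar b-\frac{8}{\kappa\sqrt{\pi(n-3)}\,(1-\alpha)^4}\Big]\|m\|^2.$$
The bracket is positive under (11), since $64/\pi<21$. This proves (8).

**Step III: Case (c).** Put $\varepsilon=(1-\bar b)/16$ and $L=\varepsilon/\bar\varphi$. Choose $a_0$ so that $|a|\le a_0$ also implies
$$a^2\le\frac{\varepsilon\underline b}2,\qquad \frac{\sigma\alpha}{1-\alpha}\le\varepsilon L,\qquad \frac{8}{\varepsilon\underline b}\Big(\frac{\alpha}{1-\alpha}\Big)^2<\frac{1-\bar b}2.\tag{24}$$

Fix $j$, and drop it from $e$, $x$, $b$ and $d$. Define
$$\mu=\frac{m_j}{1-\varepsilon},\qquad \chi=1-u_j,\qquad \ell_j=\sum_{i\ge1}(\beta|a|)^i|m_{j+i}|.$$
We have $d=\chi-\mathbf 1\{|e|<\theta\}$, so $|e^2-\theta^2|\,|d|=(e^2-\theta^2)d$. By Lemma A.2 and (24),
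$$|D|\ge\big(b(1-\varepsilon)+\varepsilon\underline b/2\big)|e^2-\theta^2|.$$
Since $\Psi_0=be$, (21) gives
$$Z_j\ge(1-\bar b)m_j^2+bY-\Big(2\ell_j|e|-\frac{\varepsilon\underline b}2|e^2-\theta^2|\Big)^+,\tag{25}$$
where $Y=(1-\varepsilon)(e^2-\theta^2-2e\mu)d+\chi m_j^2$.

Let $\phi(y)=\min(y^2-\theta^2,0)$. Completing the square gives, almost surely,
$$Y\ge(1-\varepsilon)\big[\phi(e-\mu)-\phi(e)+\mu\phi'(e)\big]-2\varepsilon m_j^2.$$
Put $\Phi(x)=\mathbb E\phi(x+w)$. Given the past, the bracket has mean
$$B=\Phi(x-\mu)-\Phi(x)+\mu\Phi'(x).$$
We bound $B$ in two ways, neither of which depends on $\theta$.

*Suppose $|\mu|>L$.* Lemma A.1 gives $\Phi'(x)=2\tilde q(|x|)x$ with $0\le\tilde q\le1$. Hence $\Phi(0)\le\Phi(x)\le\Phi(0)+x^2$ for all $x$, and
$$B\ge-x^2-2|x\mu|\ge-\big(x^2/L^2+2|x|/L\big)\mu^2.$$

*Suppose $|\mu|\le L$.* The function $\Phi'$ is Lipschitz, and almost everywhere
$$\Phi''(x)=2\int_{-\theta}^\theta\varphi(y-x)\,dy-2\theta\big[\varphi(\theta-x)+\varphi(\theta+x)\big]\ge-4\bar\varphi|x|.$$
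The inequality is immediate for $|x|>\theta$. For $0\le x\le\theta$, unimodality bounds the integral below by $(\theta-x)\varphi(\theta-x)+\theta\varphi(\theta+x)$, and negative $x$ is symmetric. Taylor's formula gives
$$B\ge-2\bar\varphi(|x|+L)\mu^2.$$

In either case the lower bound is nonpositive. By (20) and (24), its mean given $\tau\ge j$ is at least $-3\varepsilon\mu^2$. Since $b\le1$,
$$\mathbb E[bY\mid\tau\ge j]\ge-8\varepsilon m_j^2=-\tfrac12(1-\bar b)m_j^2.$$

Finally, unimodality gives $|y|\varphi(y)\le1/2$, so $\sup_{r>0}r\varphi(\pm r-x)\le\frac12+\bar\varphi|x|$. By Lemma A.4, (20) and (24), the positive part in (25) has mean at most $8\ell_j^2/(\varepsilon\underline b)$ given $\tau\ge j$. Summing over $j$ and using (19),
$$J(f,m)-K\ge\Big[\frac{1-\bar b}2-\frac8{\varepsilon\underline b}\Big(\frac\alpha{1-\alpha}\Big)^2\Big]\|m\|^2>0.$$
This proves (8). ∎
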